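\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\bar{\mathcal{B}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}

\title{On the Farthest Point of an Intersection of Balls:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the points of an intersection of congruent balls in $\R^n$ that are
farthest from a given point, when the given point lies inside a facet of the convex
hull of the centers. The main geometric theorem of Costandin \cite{cos2} asserts that,
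if the intersection is interior to this hull, then the farthest point is unique and is
a vertex.

We prove uniqueness in every dimension, and the vertex assertion for $n\le 2$, from one
separation argument and one identity. The rest of the theorem cannot be proved: we give
a counterexample to the vertex assertion for every $n\ge 3$, and we determine exactly
which additional hypothesis makes it true. We also give a short proof of the count of
farthest points, from any boundary point of the hull, with which \cite{cos2} answers an
earlier conjecture.
\end{abstract}

\section{Introduction}

Let $C_1,\dots,C_m\in\R^n$ be distinct points, $m>n$, and let $r>0$. Write
\[
\K=\conv\{C_1,\dots,C_m\},\qquad \Q=\bigcap_{k=1}^m\B(C_k,r),
\]
where $\B(C,r)$ is the closed Euclidean ball with center $C$ and radius $r$. We work in
the setting of \cite{cos2}: the set $\Q$ is nonempty, the polytope $\K$ is
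$n$-dimensional, and each facet of $\K$ contains only $n$ centers, so that it is a
simplex. Given $C_0\in\R^n$, a \emph{solution} is a maximizer in the problem
\begin{equation}\label{P}
\max_{x\in\Q}\|x-C_0\|.
\end{equation}
Solutions exist by compactness. For $x\in\Q$, the active indices and the hull of the
active centers are
\[
I(x)=\{k\in\{1,\dots,m\}\mid \|x-C_k\|=r\},\qquad \A(x)=\conv\{C_k\mid k\in I(x)\}.
\]
As in \cite[proof of Lemma 2]{cos2}, a point $x\in\Q$ is a \emph{vertex} if it lies on
at least $n$ of the spheres, that is, if $|I(x)|\ge n$.

A convex combination of the centers that lies in a facet can only involve the $n$
centers of that facet, and these are affinely independent. Hence a point
$C_0\in\partial\K$ is a convex combination of the centers in exactly one way. After
relabeling,
\begin{equation}\label{rep}
C_0=\sum_{k=1}^p\alpha_kC_k\in\partial\K,\qquad \alpha_k>0,\qquad
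\sum_{k=1}^p\alpha_k=1,\qquad p\le n.
\end{equation}
If $p=n$, then $C_0$ is in the relative interior of a facet. If $p<n$, then $C_0$ belongs
to at least two facets.

The earlier work closest to ours is the following.
\begin{enumerate}
\item Beck \cite{beck} treated \eqref{P} by Lagrangian duality. Xia, Yang and Wang
\cite[Theorem 5]{xyw} showed that there is no duality gap if $\Q$ has interior points
and $C_0\notin\intr\K$. That result concerns the optimal value, whereas we study the set
of solutions.

\item Costandin \cite{cos1} described the solutions through the level sets of the
piecewise affine function $\max_k\|x-C_k\|^2-\|x-C_0\|^2$, and made a conjecture on
their number for $C_0\in\partial\K$. The answer given in \cite[Lemma 1]{cos2} is that
there are one or two solutions if $p=n$, and one or uncountably many if $p<n$.

\item The main geometric result of \cite{cos2} is its Theorem 1, which is restated in
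\cite{cos3}. It asserts that if $p=n$ and $\Q\subseteq\intr\K$, then
\begin{center}
(U) the solution is unique,\qquad and\qquad (V) the solution is a vertex of $\Q$.
\end{center}
The argument for (U) uses the level set theorem of \cite{cos1}, the explicit solution of
a linear system, and the case analysis behind the count in item 2. The argument for (V)
adds two lemmas and a continuity argument.
\end{enumerate}

\emph{Assertion {\rm(V)} is false in every dimension $n\ge3$, so we do not prove the
theorem as it is printed.} Theorem \ref{T1} below proves (U) for all $n$ and (V) for
$n\le2$, under the original hypotheses. Theorem \ref{T2} refutes (V) in all other
dimensions, and Theorem \ref{T3} gives a necessary and sufficient condition for it. The
proofs use strict separation of convex sets and none of the results listed above.

\section{Geometry Results}

The idea is to follow the ray from a solution through $C_0$ until it meets the hull of
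the active centers. Our two lemmas are geometric forms of classical ideas. The first is
the multiplier rule of John \cite{john}. The second is the Lagrangian certificate
obtained by averaging the ball constraints, a device used in \cite{beck,xyw}. Neither
lemma needs any assumption on $m$, $\K$ or $C_0$.

\begin{lemma}\label{L1}
If $x$ is a solution, then $(1-t)x+tC_0\in\A(x)$ for some $t\ge0$.
\end{lemma}

\begin{proof}
A solution is not interior to $\Q$, so the compact convex set $\A(x)$ is nonempty. If it
misses the ray, strict separation gives $v\ne0$ such that
$v^T(C_k-x)>t\,v^T(C_0-x)$ for all $k\in I(x)$ and all $t\ge0$. Therefore
\[
v^T(C_k-x)>0\ge v^T(C_0-x)\qquad\text{for all }k\in I(x).
\]
For small $\epsilon>0$ the point $x+\epsilon v$ then lies in $\Q$, while
$\|x+\epsilon v-C_0\|^2\ge\|x-C_0\|^2+\epsilon^2\|v\|^2$. This is a contradiction.
\end{proof}

\begin{lemma}\label{L2}
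Let $x\in\Q$ and $0\le t\le1$. Suppose that
$(1-t)x+tC_0=\sum_{k\in I(x)}\lambda_kC_k$, where $\lambda_k\ge0$ and $\sum\lambda_k=1$.
Then $x$ is a solution, and every solution $y$ satisfies $\|y-C_k\|=r$ whenever
$\lambda_k>0$. If $t<1$, then $x$ is the only solution.
\end{lemma}

\begin{proof}
For any $y$, the function $C\mapsto\|y-C\|^2-\|x-C\|^2$ is affine. Evaluating it on both
sides of the hypothesis gives
\begin{equation}\label{id}
t\bigl(\|y-C_0\|^2-\|x-C_0\|^2\bigr)+(1-t)\|y-x\|^2
+\sum_{k\in I(x)}\lambda_k\bigl(r^2-\|y-C_k\|^2\bigr)=0.
\end{equation}
If $y\in\Q$ is at least as far from $C_0$ as $x$ is, then every term in \eqref{id} is
nonnegative, so every term is zero. All three assertions follow.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T1}
Let $C_0$ be as in \eqref{rep} with $p=n$, and let $H$ be the hyperplane through
$C_1,\dots,C_n$.
\begin{enumerate}
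\item If a solution $x$ lies in the open half-space bounded by $H$ that contains
$\intr\K$, then the only other possible solution is the mirror image of $x$ in $H$.
\item If $\Q\subseteq\intr\K$, then \eqref{P} has exactly one solution, and this solution
lies on at least $\min\{n,2\}$ of the spheres. In particular, it is a vertex if $n\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ be as in part 1, and take $D=(1-t)x+tC_0\in\A(x)$ from Lemma \ref{L1}. The ray
crosses $H$ at $C_0$, and $D\in\K$, so $t\le1$ and Lemma \ref{L2} applies. If $t<1$, there
is no other solution. If $t=1$, the weights $\lambda_k$ are those of \eqref{rep}, so every
solution is at distance $r$ from $C_1,\dots,C_n$. The perpendicular bisector of two
distinct solutions then contains $C_1,\dots,C_n$, and hence equals $H$. This proves
part 1.

If $\Q\subseteq\intr\K$, then all of $\Q$ lies in that open half-space, so the solution
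$x$ is unique. If $t=1$, we have seen that $|I(x)|\ge n$. If $t<1$, then $D\in\intr\K$
because $x\in\intr\K$. The active centers lie on $\partial\K$, because
$\K\subseteq\B(x,r)$. Since their hull contains $D$, there are at least two of them.
\end{proof}

The count in \cite[Lemma 1]{cos2}, which is a prerequisite there, now follows as a
consequence. The affine functions in the next proof come from \cite{cos1}, and the motion
along an inner normal also occurs in \cite[proof of Theorem 5]{xyw}.

\begin{corollary}\label{C1}
Let $C_0$ be as in \eqref{rep}; the inclusion $\Q\subseteq\intr\K$ is not assumed. If
$p=n$, then \eqref{P} has one or two solutions. If $p<n$, it has one or uncountably many.
\end{corollary}

\begin{proof}
Suppose that $y\ne z$ are solutions, at distance $R$ from $C_0$. Let $u$ be an inner
normal of a facet containing $C_0$, so that $u^T(C_k-C_0)\ge0$ for all $k$. Each point $w$
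of the open segment $(y,z)$ is interior to $\B(C_0,R)$. Let $w'$ be the point where the
ray from $w$ in direction $u$ leaves this ball. Then $\|w'-C_0\|=R$ and $u^T(w'-C_0)>0$.

The affine functions $x\mapsto\|x-C_k\|^2-\|x-C_0\|^2$ are at most $r^2-R^2$ at $y$ and
$z$, and they do not increase in direction $u$. So they are at most $r^2-R^2$ at $w'$.
Thus $w'\in\Q$, and $w'$ is a solution.

If $p=n$, part 1 of Theorem \ref{T1} with $x=w'$ allows at most two solutions. If $p<n$,
then $C_0$ lies in two facets, whose normals are not parallel, so we may choose $u$ not
parallel to $y-z$. The map $w\mapsto w'$ is then injective, and gives uncountably many
solutions.
\end{proof}

Next we show that the bound $\min\{n,2\}$ in Theorem \ref{T1} cannot be improved. Let
$e_1,\dots,e_n$ be the standard basis of $\R^n$.

\begin{theorem}\label{T2}
Let $n\ge3$, $a=\sqrt{n^2+5n/2}$ and $r^2=a^2+n-1$. Take the $2n$ centers
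\[
\pm ne_1,\ \dots,\ \pm ne_{n-1},\ \pm ae_n,
\qquad\text{and let}\qquad C_0=-(1,\dots,1,a/n).
\]
Then each facet of $\K$ contains exactly $n$ centers, $C_0$ is the barycenter of a facet,
$\Q\subseteq\intr\K$, and no ball is redundant. The unique solution is
$x^\star=(1,\dots,1,0)$. It lies on exactly two of the spheres, so it is not a vertex.
\end{theorem}

\begin{proof}
The hull $\K$ is the cross-polytope $\sum_{i<n}|x_i|/n+|x_n|/a\le1$. Each facet contains
one center from each opposite pair, and $C_0$ is the average of
$-ne_1,\dots,-ne_{n-1},-ae_n$. The set $\Q$ is given by
\begin{equation}\label{ex}
\|x\|^2+2a|x_n|\le n-1,\qquad\quad
\|x\|^2+2n|x_i|\le n-1+\tfrac52n\quad(i<n).
\end{equation}
On $\Q$ we therefore have $\sum_i|x_i|\le\sqrt n\,\|x\|\le\sqrt{n(n-1)}<n$. Since $a>n$,
this gives $\Q\subseteq\intr\K$.

At $x^\star$ the first inequality in \eqref{ex} is an equality and the others are strict.
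So $x^\star\in\Q$, and its active centers are exactly $\pm ae_n$. Moreover,
\[
\tfrac12x^\star+\tfrac12C_0=-\frac{a}{2n}\,e_n\in[-ae_n,ae_n]=\A(x^\star).
\]
By Lemma \ref{L2} with $t=\frac12$, the point $x^\star$ is the only solution.

Finally, $e_n$ lies in every ball except the one centered at $-ae_n$. For $i<n$, the point
$\sqrt{n-1}\,e_i$ lies in every ball except the one centered at $-ne_i$, because
$\sqrt{n-1}>5/4$. By symmetry, no ball is redundant.
\end{proof}

\begin{remark}[Where the earlier argument fails]
The proof of (V) in \cite{cos2} relies on Lemma 2 of that paper, according to which
farthest points from an interior point of $\K$ are vertices. In our example, Lemma
\ref{L2} with $t=1$ shows that $x^\star$ is a farthest point from $0\in\intr\K$.

For $n=3$, the point $x^\star$ is in the middle of a circular edge of $\Q$. For $n\ge4$,
the set $\Q$ has no vertex at all. Indeed, by \eqref{ex} an active center $\pm ne_i$
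forces $\mp x_i\ge5/4$. A vertex would have at least $n-2$ such centers, and hence
$\|x\|^2\ge\frac{25}{16}(n-2)>n-1$, contrary to \eqref{ex}.

The example also contradicts the claim, made in the abstract of \cite{cos2}, that all
points near $C_0$ have the same maximizer. By Lemma \ref{L1}, $x^\star$ can be a solution
only if the given point lies in the two-dimensional plane spanned by $x^\star$ and $e_n$.
\end{remark}

\begin{remark}[Other meanings of ``vertex'']
Near $x^\star$, the set $\Q$ coincides with an intersection of two balls, and its normal
cone at $x^\star$ is two-dimensional. So (V) also fails if a vertex is defined as a point
with an $n$-dimensional normal cone. If ``vertex'' is weakened to ``extreme point'', then
(V) holds trivially for every farthest point, and Theorem \ref{T1} gives the whole
statement.
\end{remark}

The last result of this section identifies the hypothesis missing from (V).

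\begin{theorem}\label{T3}
Let $\Q\subseteq\intr\K$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $C_0$ in the relative interior of a facet of $\K$, the solution is a
vertex.
\item[(b)] Every $x\in\Q$ for which $\A(x)$ meets $\intr\K$ is a vertex.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof of Theorem \ref{T1} shows that the solution $x$ satisfies $|I(x)|\ge n$ or
$\A(x)\cap\intr\K\ne\emptyset$. Hence (b) implies (a).

Assume (a), and let $x\in\Q$ and $D\in\A(x)\cap\intr\K$. Choose $C\in\partial\K$ with
$D\in[x,C]$. Since $D\ne C$, Lemma \ref{L2} shows that $x$ is the only point of $\Q$
farthest from $C$. Take points $C^{(j)}\to C$ in the relative interior of a facet. Their
farthest points $x^{(j)}$ are vertices by (a). Every limit point of the sequence $x^{(j)}$
is farthest from $C$, so $x^{(j)}\to x$ by compactness. For large $j$ we have
$I(x^{(j)})\subseteq I(x)$, and therefore $x$ is a vertex.
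\end{proof}

\begin{remark}[Two classes for which (V) holds]
Condition (b) holds if all the centers lie on one sphere, and in particular if $m=n+1$. To
see this, let $O$ be the center of that sphere. If $x\ne O$, the active centers maximize
the nonconstant function $C\mapsto(O-x)^TC$ over $\K$, so $\A(x)\subseteq\partial\K$. If
$x=O$, then either no center is active or all $m>n$ are.

Condition (b) also holds for the basic $r$-ball polyhedra of Bezdek \cite{bez}, in which
no ball is redundant and every vertex of the farthest-point Voronoi diagram of the centers
is interior to $\Q$. For these, \cite[Theorem 2.1(ii)]{bez} gives
$\A(x)\subseteq\partial\K$ for every $x\in\partial\Q$.
\end{remark}

\section{Application: The Lemma Used for Subset Sum}

The treatment of the subset sum problem in \cite{cos2} depends on Lemma 4 of that paper,
whose proof is only sketched and appeals to the vertex property. The lemma is nevertheless
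true. It follows from Lemma \ref{L2}, even without its hypothesis that $x^\star$ lies
outside the convex hull of the other points.

\begin{corollary}\label{C2}
Let $C_1,\dots,C_{n+1}$ be distinct points at distance $r$ from a point $x^\star$, and
suppose that $C_{n+1}-x^\star=\sum_{k=1}^n\beta_k(C_k-x^\star)$ with all $\beta_k>0$. Then
$x^\star$ is the unique point of $\bigcap_{k=1}^n\B(C_k,r)$ farthest from $C_{n+1}$.
\end{corollary}

\begin{proof}
Put $s=\sum_k\beta_k$. Since the points are distinct,
\[
r^2=\sum_{k=1}^n\beta_k(C_k-x^\star)^T(C_{n+1}-x^\star)<sr^2,
\]
so $t=1/s$ lies in $(0,1)$. The hypothesis reads
$(1-t)x^\star+tC_{n+1}=\sum_{k=1}^n(\beta_k/s)C_k$. Now apply Lemma \ref{L2} to these $n$
balls, with $C_0=C_{n+1}$.
\end{proof}

We make no claim about the subset sum statements themselves, Theorems 2 and 3 of
\cite{cos2}.

\section{Conclusion}

For a given point inside a facet of $\K$, and for $\Q\subseteq\intr\K$, uniqueness of the
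farthest point follows from a separation argument and the identity \eqref{id}. The same
argument places the farthest point on at least $\min\{n,2\}$ spheres, and this bound is
sharp. Thus Theorem 1 of \cite{cos2} is correct as stated precisely when $n\le2$. In
higher dimensions its uniqueness assertion stands, and its vertex assertion holds for all
such given points exactly when the balls satisfy condition (b) of Theorem \ref{T3}.

\end{document}
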